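# The power of depth in sampled neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sampled network, two points of the input space fix the weights and the bias of each hidden neuron. Such networks are known to be universal when their last hidden layer may be arbitrarily wide. We determine what depth adds for the ReLU activation, and find that the answer depends on the input dimension $D$. For $D=1$, every hidden neuron is monotone, and a deep network with $n$ neurons equals a shallow one with $n+1$. For $D\ge2$, every ordinary ReLU network with $L$ hidden layers of width $N\ge D$ is a uniform limit of sampled networks with $L+4$ hidden layers of width $O(N^2/D)$. The total of $O(N^2L/D)$ neurons is optimal up to an absolute constant, while $N^L-1$ neurons are needed for $D=1$. We deduce the optimal approximation rate of sampled networks with $n$ neurons for functions of smoothness $s$: it is $n^{-2s/D}$ for $D\ge2$ and $n^{-\min\{s,2\}}$ for $D=1$. A single irrelevant input variable can make sampled networks exponentially more efficient.

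## 1 Introduction

Bolager et al. [1] replace the training of hidden layers by a geometric rule. Two inputs are passed through the layers built so far, and the difference of the results gives the weight vector of a new neuron. A neuron therefore has only $2D$ free parameters, however wide the previous layer is.

Their universality theorem covers every depth. Its proof, however, uses the early layers only to preserve the input, and leaves the approximation to one wide layer. This leaves open whether the rule can produce the compositions that make ordinary deep networks efficient. We answer this question in three parts.

**Collapse on the line.** For scalar inputs the rule forces all neurons to be monotone. A ReLU neuron can then add only one kink, and depth gives no advantage.

**Simulation in higher dimensions.** A second coordinate removes the obstruction. We store arbitrary weight matrices in the directions of pairs taken from a tiny region of the input space. One sampled neuron stores $\lfloor D/2\rfloor$ weights, and the simulation needs only four additional layers. The number of neurons is optimal up to a constant.

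**Approximation rates.** For fixed $D\ge2$, sampled networks with $n$ neurons approximate smooth functions at the same rate as ordinary networks with $n$ weights. Depth doubles the exponent available to one hidden layer.

## 2 Related work

**Regarding sampled networks,** the construction from pairs goes back to Galaris et al. [2]. The closest work is [1]. It proves density at every depth with an unbounded last hidden layer, and the Barron rate for one hidden layer. It also approximates any shallow network by a sampled one with at most six times as many neurons. The recurrent models of [3] build on this shallow theory. We know of no published counterpart for the simulation of deep networks, or for universality at bounded width.

**Regarding the benefits of depth,** separations for ordinary networks appear in [4, 5, 6]. We use Telgarsky's sawtooth [4] and Yarotsky's approximation of the square [7]. The rate $n^{-2s/D}$ for ordinary networks was discovered by Yarotsky [8], and we use the version of Siegel [9]. Hanin and Sellke [10] found the minimal width for universality.

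**Regarding constrained networks,** nonnegative weights can make a network much larger [11]. In our setting monotonicity is a consequence of the pair rule, and the weights may have either sign. Nakhleh and Nowak [12] show a different failure of depth in one dimension, caused by a norm constraint.

**Regarding techniques,** dedicating neurons to individual weights of a target network is familiar from the strong lottery ticket theorem [13]. Our lower bound combines two-layer blocks in the manner of [14] with a dimension count, as in [15]. Our bound on the VC dimension adapts the method of Goldberg and Jerrum [16]; see also [17].

## 3 Mathematical framework

Let $\mathcal X\subset\mathbb R^D$ be a nonempty compact set that is the closure of its interior. The cube and the thickened input spaces of [1] are of this kind. We write $\phi(y)=\max\{y,0\}$, and take closures in the uniform norm on $\mathcal X$.

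**Definition 1.** For $h:\mathcal X\to\mathbb R^m$ and $p,q\in\mathcal X$ with $h(p)\ne h(q)$, put

$$S_{p,q}[h](x)=\phi\left(\frac{\langle h(q)-h(p),\,h(x)-h(p)\rangle}{\|h(q)-h(p)\|^2}\right).\tag{1}$$

A *sampled network* $\Phi$ has $\Phi^{(0)}(x)=x$, and each coordinate of its hidden layer $\Phi^{(l)}$ is $S_{p,q}[\Phi^{(l-1)}]$ for a pair of its own. We call $p$ the *base point* of the neuron. The output is an affine function of the last hidden layer.

This is the ReLU case of [1, Definition 1], with the output layer left free. Fitting that layer with the uniform loss can only decrease the errors below.

Let $\mathcal F_{L,N}$ be the set of ordinary scalar ReLU networks with $L$ hidden layers of width at most $N$. Let $\mathcal F^S_{L,N}$ be the corresponding set of sampled networks. Let $\mathcal S_n$ contain the sampled networks of any depth with at most $n$ hidden neurons in total. The price of the pair rule is

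$$\operatorname{cost}(N,L)=\min\{n:\mathcal F_{L,N}\subseteq\overline{\mathcal S_n}\}.$$

**Theorem 1.** *Let $\mathcal X=[0,1]$ and $\Phi\in\mathcal S_n$. Every hidden neuron of $\Phi$ is monotone, and $\Phi$ is piecewise affine with all its kinks at base points. In particular, $\Phi\in\mathcal F^S_{1,n+1}$. Moreover,*

$$N^L-1\le\operatorname{cost}(N,L)\le(N+1)^L.$$

*Sketch of proof:* Each weight is the increment of a monotone feature over the pair. All terms of a preactivation therefore move in the same direction, and it can change sign only at the base point. See Appendix A.1.

The main result shows that this behavior is special to the line.

**Theorem 2.** *Let $N\ge D\ge2$ and $L\ge1$. Then*

$$\mathcal F_{L,N}\subseteq\overline{\mathcal F^S_{L+4,\,\lfloor14N^2/D\rfloor}}.$$

*Sketch of proof:* Give each neuron of the target its own *ramp*, a steep step in one input coordinate. Represent a neuron by several copies, and add to each copy small multiples of the ramps of some of its successors. The multiples are the outgoing weights. A short pair that crosses the ramp of neuron $j$ then has the incoming weights of $j$ as its feature increments. The same pair can cross the ramps of successors of $j$ in other coordinates, which writes the next weights into the new feature. This crossing requires $D\ge2$. See Appendices A.2–A.4.

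**Theorem 3.** *Let $D\ge2$, $N\ge\max\{D,4\}$ and $L\ge2$. Then*

$$\frac{N^2L}{225\,D}\le\operatorname{cost}(N,L)\le\frac{42\,N^2L}{D}.$$

*Sketch of proof:* The upper bound follows from Theorem 2. Ordinary networks can vary their values independently at order $N^2L$ points. The class $\mathcal S_n$ has only $O(Dn)$ parameters, and passing to limits does not increase this dimension. See Appendix A.5.

We next consider smooth functions. Let $\mathcal X=[0,1]^D$ and $s>0$. Write $W^{s,\infty}$ for the Sobolev space, which is a Hölder space for noninteger $s$. Define

$$E_n=\sup_{\|f\|_{W^{s,\infty}}\le1}\ \inf_{\Phi\in\mathcal S_n}\|f-\Phi\|_\infty.$$

**Theorem 4.** *With constants depending only on $s$ and $D$,*

$$E_n\asymp\begin{cases}n^{-\min\{s,2\}},&D=1,\\ n^{-2s/D},&D\ge2.\end{cases}$$

*For $D\ge2$, the rate is attained by sampled networks of width $O(D)$.*

*Sketch of proof:* For $D\ge2$, apply Theorem 2 to the networks of [9]. For the converse, we show that $\mathcal S_n$ has VC dimension $O(Dn^2)$, although its members may have order $n^2$ weights. The case $D=1$ reduces to linear splines. See Appendix A.6.

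For comparison, networks with one hidden layer of $n$ neurons have VC dimension $O(n\log n)$ in fixed dimension [17]. They cannot improve on the rate $(n\log n)^{-s/D}$.

**Table 1.** Sampled ReLU networks on the cube, under the hypotheses above.

| | $D=1$ | $D\ge2$ |
|---|---|---|
| Neurons needed to simulate $\mathcal F_{L,N}$ | between $N^L-1$ and $(N+1)^L$ | $\Theta(N^2L/D)$ |
| Hidden layers used | $1$ | $L+4$ |
| Error on $W^{s,\infty}$ with $n$ neurons | $\Theta(n^{-\min\{s,2\}})$ | $\Theta(n^{-2s/D})$ |

## 4 Illustrative examples

### 4.1 An irrelevant input variable

Consider the $L$-fold iterate of the tent map $2\phi(x)-4\phi(x-1/2)$. On $[0,1]$, a sampled network needs $2^L-1$ neurons to reach an error below $1/2$ (Appendix A.1). Regard the same map as a function of $x_1$ on $[0,1]^2$. By Theorem 2, $28(L+4)$ neurons now reach any positive error. For $L=30$, this is $952$ neurons in place of more than $10^9$.

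Smooth functions show the same effect. On $[0,1]$, every $\Phi\in\mathcal S_n$ has error at least $1/(8(n+1)^2)$ for $x^2$ (Appendix A.6). Ordinary networks of bounded width and depth $O(k)$ approximate $x^2$ with error $4^{-k}$ [7]. Hence $\mathcal S_n$ approximates $x_1^2$ on $[0,1]^2$ with error $O(e^{-cn})$ for some $c>0$.

### 4.2 Networks of bounded width

Ordinary ReLU networks of arbitrary depth are dense in $C([0,1]^D)$ exactly when their width is allowed to be at least $D+1$ [10, Theorem 1]. For $D\ge2$, Theorem 2 with $N=D+1$ shows that sampled networks of width $32D$ are dense. Their minimal width for universality is therefore $\Theta(D)$.

## 5 Broader Impact

These results concern what the architecture can express. For scalar inputs, they show that stacking sampled ReLU layers cannot enlarge the function class at a given size. In higher dimensions, a failure to profit from depth must come from the choice of pairs or from finite precision, once the overhead of Theorem 2 is allowed for.

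## 6 Conclusion

We have determined, up to constants, the cost of replacing free weights by pairs of inputs in deep ReLU networks with $D\ge2$. The cost is linear in the number of weights. On the line it is exponential in the depth.

Like the approximation theorems of [1], Theorem 2 is an existence result. Its pairs are extremely close together, and we do not claim that the sampling algorithm of [1] is likely to find them. The proof also uses positive homogeneity, so it does not cover tanh. It remains open whether the four additional layers can be avoided, and what happens on curved input spaces such as the circle.

# Appendix

## A Theory of deep sampled networks

The proofs are arranged as follows.

1. Appendix A.1 treats dimension one.
2. Appendix A.2 gives a rule for constructing limits of sampled layers.
3. Appendix A.3 removes the biases from the target network.
4. Appendix A.4 uses these two tools to prove Theorem 2.
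5. Appendices A.5 and A.6 prove the lower bounds and the rates.

Formula (1) is unchanged when $h$ is rescaled or composed with a rigid motion, as observed in [1]. We may therefore translate, rotate and dilate the input space.

### A.1 Networks in dimension one

*Proof of Theorem 1.* We show by induction on $l$ that each coordinate of $h=\Phi^{(l)}$ is monotone and piecewise affine, with kinks only at base points of the first $l$ layers. This is clear for $l=0$.

Take a neuron of the next layer with $p<q$. Its preactivation is a positive multiple of

$$\sum_i\big(h_i(q)-h_i(p)\big)\big(h_i(x)-h_i(p)\big).$$

Whether $h_i$ increases or decreases, the $i$th term is nondecreasing in $x$ and vanishes at $p$. The neuron is thus zero on $[0,p]$ and equal to its preactivation on $[p,1]$. It is monotone, and its only possible new kink is $p$. The case $p>q$ is symmetric.

A continuous piecewise affine function with kinks $p_1,\dots,p_k\in(0,1)$ is an affine combination of $\phi(x)$ and the functions $\phi(x-p_j)$. These are multiples of the first-layer neurons with pairs $(0,1)$ and $(p_j,1)$. The function therefore lies in $\mathcal F^S_{1,k+1}$, which proves $\Phi\in\mathcal F^S_{1,n+1}$.

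An ordinary layer of width $N$ divides each affine piece into at most $N+1$ pieces. This gives $\operatorname{cost}(N,L)\le(N+1)^L$.

For the lower bound, let $T$ interpolate the values $0,1,0,1,\dots$ linearly at the points $k/N$. It uses $N$ neurons, so its $L$-fold iterate belongs to $\mathcal F_{L,N}$. The iterate alternates between $0$ and $1$ at the points $k/N^L$. Any function within distance less than $1/2$ of it has increments of alternating sign between these points. If that function is piecewise affine, it has at least $N^L-1$ kinks. ∎

### A.2 Attainable features

Fix the widths of the layers. Let $\mathcal R_l$ be the closure of the set of maps $c\,\Phi^{(l)}$, where $c>0$ and $\Phi$ is a sampled network.

**Definition 2.** A map $h$ is *attainable in layer $l$* if $\Lambda h\in\mathcal R_l$ for every diagonal matrix $\Lambda$ with positive diagonal. Its coordinates are called *features*.

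The set of attainable maps is closed under uniform limits and under positive rescaling of individual features. Every affine function of an attainable map is a uniform limit of sampled networks.

All features below are continuous and piecewise affine on $\mathbb R^D$, with finitely many pieces. A *probe* is a pair $(p,v)$ with $p\in\operatorname{int}\mathcal X$ and $v\in\mathbb R^D$. The derivative of a feature $h_i$ along it is

$$\partial h_i=\lim_{\tau\downarrow0}\frac{h_i(p+\tau v)-h_i(p)}{\tau}.$$

The probe *sees* $h_i$ if $\partial h_i\ne0$. Given several probes $(p_j,v_j)$, we write $\partial_j$ for the corresponding derivatives.

**Lemma 1.**

*(a) For probes with $v_j\ne0$, the features $\phi(\langle v_j,x-p_j\rangle)$ form an attainable map in layer $1$.*

*(b) Let $h$ be attainable in layer $l$, and assign an integer priority $\pi_i$ to each feature $h_i$. Take finitely many probes, each of which sees some feature. Among the features seen by probe $j$, let $I_j$ index those of highest priority. Then the features*

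$$g_j=\phi\Big(\sum_{i\in I_j}\partial_jh_i\,\big(h_i-h_i(p_j)\big)\Big)\tag{2}$$

*form an attainable map in layer $l+1$.*

*Proof.* Let $k\in\mathcal R_l$ be piecewise affine, with $\partial_jk\ne0$ for all $j$. For small $\tau_j>0$, the point $q_j=p_j+\tau_jv_j$ lies in $\mathcal X$ and satisfies $k(q_j)-k(p_j)=\tau_j\partial_jk$. Hence

$$S_{p_j,q_j}[k]=\frac{\phi(\langle\partial_jk,\,k-k(p_j)\rangle)}{\tau_j\|\partial_jk\|^2}.$$

For a fixed pair, $S_{p,q}[k]$ is invariant under scaling of $k$. It is also continuous in $k$ wherever $k(p)\ne k(q)$. The displayed features therefore form an element of $\mathcal R_{l+1}$.

Given $\lambda_j>0$, choose $\tau_j=c/(\lambda_j\|\partial_jk\|^2)$ with $c>0$ small. The $j$th feature becomes $\lambda_j/c$ times its numerator. So the numerators $\phi(\langle\partial_jk,k-k(p_j)\rangle)$ form an attainable map.

The choice $l=0$, $k(x)=x$ gives (a). For (b), take $k_i=T^{\pi_i/2}h_i$. Divide the $j$th numerator by $T^\pi$, where $\pi$ is the common priority in $I_j$. As $T\to\infty$, it converges uniformly on $\mathcal X$ to (2). ∎

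We say that probe $j$ *produces* the feature $g_j$.

### A.3 Removing the biases

Our base points will lie where the simulated neurons are close to zero. This suits networks without biases. We reduce to that case by adding an input which equals one outside a small cap.

**Lemma 2.** *Let $f\in\mathcal F_{L,N}$ and $\delta>0$. After a rigid motion of the input space, there is $\beta>0$ with $0,\beta e_D\in\operatorname{int}\mathcal X$ for which the following holds. With $\chi(x)=\min\{1,\phi(x_D)/\beta\}$, there is a bias-free ReLU network $F$ with $L$ hidden layers of width $N+1$ such that*

$$|f(x)-f(0)-F(x,\chi(x))|\le\delta\qquad(x\in\mathcal X).$$

*Proof.* Let $\lambda>0$ be a Lipschitz constant of $f$ on $\mathbb R^D$. Choose $x^*\in\mathcal X$ of maximal norm, and rotate so that it is a negative multiple of $e_D$. For $x\in\mathcal X$,

$$\|x-x^*\|^2\le2\langle x^*,x^*-x\rangle=2\|x^*\|(x_D-x_D^*).$$

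Thus the caps $\{x\in\mathcal X:x_D\le x_D^*+\gamma\}$ shrink to $x^*$ as $\gamma\downarrow0$. Move the origin to an interior point close to $x^*$, and take $\beta$ small. Then $\beta e_D$ is an interior point, and every $x\in\mathcal X$ with $x_D<\beta$ has $\|x\|\le\delta/(2\lambda)$.

Obtain $F(x,\tau)$ from the network $f-f(0)$ by multiplying all biases by a new input $\tau\ge0$. One extra neuron per layer carries $\tau$. For $\tau>0$, homogeneity gives

$$F(x,\tau)=\tau\big(f(x/\tau)-f(0)\big).$$

Consequently $|F(x,\tau)|\le\lambda\|x\|$ for all $\tau\ge0$. The error in the lemma is zero where $\chi=1$, and at most $2\lambda\|x\|\le\delta$ elsewhere. ∎

### A.4 Simulating a deep network

We now prove Theorem 2. Fix $f$ and $\delta$, and apply Lemma 2. We may assume $F\not\equiv0$. We work in the variable $t=x/\epsilon$, on the input space $\mathcal X/\epsilon$, and eventually let $\epsilon\to0$.

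#### A.4.1 Stages and ramps

Put $J=2D+1$. Let $u_1,\dots,u_{2D}$ be the vectors $\pm(e_1+e_2),\pm e_2,\dots,\pm e_D$, and let $u_J=e_D/\beta$. None of them is parallel to $e_1$. Define

$$\sigma_i(t)=\phi(\langle u_i,t\rangle)\quad(i<J),\qquad\sigma_J(t)=\min\{1/\epsilon,\phi(\langle u_J,t\rangle)\}.$$

The coordinates of $t$ are linear combinations of $\sigma_1,\dots,\sigma_{2D}$, and $\sigma_J(t)=\chi(x)/\epsilon$. Hence $F(x,\chi(x))/\epsilon$ is computed from the $\sigma_i$ by a bias-free network whose weights do not depend on $\epsilon$.

To distinguish this network from the sampled one, we call its layers *stages* and its neurons *units*.

- Stages $-1$ and $0$ both have $J$ units, with values $\sigma_1,\dots,\sigma_J$. They are joined by the identity matrix.
- Stages $1,\dots,L$ are the hidden layers of $F$.
- Stage $L+1$ consists of the output unit $o$.

Write $z_j(t)$ for the value of unit $j$, and $A_{ji}$ for the weight from $i$ to $j$. Then

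$$z_j=\phi\Big(\sum_iA_{ji}z_i\Big)\ \text{ in stages }0,\dots,L,\qquad z_o=\sum_iA_{oi}z_i=\frac{F(x,\chi(x))}{\epsilon}.$$

Each unit $j$ in stages $0,\dots,L+1$ receives a group, a coordinate $r(j)$ and a position $a_j$. Let $d=\lfloor D/2\rfloor$.

In stage $0$, the groups are singletons and $r(j)=1$. Divide each later stage into as few groups of size at most $d$ as possible. Give the units of a group distinct coordinates, taken from $\{1,\dots,d\}$ in even stages and from $\{d+1,\dots,2d\}$ in odd stages.

List the units stage by stage, and give them the positions $2,4,6,\dots$. Let $b_k$ be the first position in stage $k$, and let $R$ exceed the last position by two. Put $Q_k=[b_k,R]^D$, so that $Q_0\supset Q_1\supset\cdots$.

For a unit $j$ in stage $k$, define its *ramp* and its *half-ramp* by

$$\rho_j(t)=\min\{1,\phi(t_{r(j)}-a_j)\},\qquad\eta_j(t)=\phi\big(a_j+1-\max\{t_{r(j)},b_k\}\big).$$

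In stage $0$, use $\eta_j(t)=\phi(a_j+1-t_1)$ instead. We also need the *rulers* $\kappa_{l,r}(t)=\phi(t_r-b_l)$, for $r=1,\dots,D$.

The ramp $\rho_j$ is locally constant unless $t_{r(j)}\in[a_j,a_j+1]$, and these intervals are pairwise disjoint. On $Q_{k+1}$, all ramps of stage $k$ equal one and all its half-ramps vanish.

#### A.4.2 Messages and the plan of the network

Let $i$ be a unit in stage $k-1$. Let $G$ be a group in stage $k$ such that $A_{ji}\ne0$ for some $j\in G$. A *message* from $i$ to $G$ is a feature $c_{i,G}$ satisfying

$$c_{i,G}=\gamma+\sum_{j\in G}A_{ji}\rho_j\quad\text{on }Q_k,\tag{3}$$

$$|c_{i,G}-z_i|\le K\quad\text{on }\mathbb R^D,\tag{4}$$

with constants $\gamma$ and $K$ independent of $\epsilon$. On the box $Q_k$, the message records outgoing weights of $i$. On the scale $1/\epsilon$ of the input space, it carries the value of $i$.

The first messages will be made from shifted inputs. Identify the units of stage $0$ with $1,\dots,J$. For $i=1,\dots,J$ in turn, choose $\alpha_i>0$ larger than the maximum of $\langle u_i,\cdot\rangle$ on $Q_0\cup\{p_1,\dots,p_{i-1}\}$. Then choose $p_i$ and $v_i$ with

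$$\langle e_1,p_i\rangle=a_i,\qquad\langle u_i,p_i\rangle=\alpha_i,\qquad\langle e_1,v_i\rangle=\langle u_i,v_i\rangle=1.$$

This is possible because $u_i$ and $e_1$ are linearly independent. None of these choices depends on $\epsilon$.

Put $\hat\sigma_i=\phi(\sigma_i-\alpha_i)$. This function vanishes near $Q_0$ and near $p_1,\dots,p_{i-1}$, and it differs from $\sigma_i$ by at most $\alpha_i$. Take $\epsilon$ so small that $C=1/\epsilon-\alpha_J$ is positive, and that $Q_0$ and all $p_i$ lie in the interior of $\mathcal X/\epsilon$.

**Lemma 3.** *The following features are attainable, layer by layer. Entries with a stage or ruler index above $L+1$ are omitted.*

| Layer | Signal features | Ramps | Half-ramps | Rulers |
|---|---|---|---|---|
| $1$ | $\phi(\langle u_i,t\rangle-\alpha_i)$, $i\le J$ | none | stage $0$ | $\kappa_{1,r}$ |
| $2$ | $\hat\sigma_1,\dots,\hat\sigma_{J-1},\ C-\hat\sigma_J$ | stage $0$ | stage $1$ | $\kappa_{2,r}$ |
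| $3\le l\le L+4$ | one message for each eligible pair $(i,G)$ with $G$ in stage $l-3$ | stage $l-2$ | stage $l-1$ | $\kappa_{l,r}$ |

*Proof.* Layer $1$ is attainable by Lemma 1(a). For each later layer we apply Lemma 1(b) once, with the following priorities:

- Rulers have priority $-R$, and the half-ramp $\eta_j$ has priority $-a_j$.
- In layers $1$ and $2$, the $i$th signal feature has priority $i$. In layer $2$, so does the ramp $\rho_i$.
- In later layers, all messages and ramps have priority $1$.

It remains to name one probe for each feature. Coordinates of a base point that we do not specify are equal to $R$.

*Step 1: ramps, half-ramps and rulers in layer $l+1$.* The probes in this step start in $Q_{l-1}$ and initially stay there. On this box the ramps of layer $l$ are constant. So are its signal features, by the choice of the $\alpha_i$ if $l\le2$, and by (3) otherwise. These probes can therefore see only half-ramps and rulers.

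For $j$ in stage $l-1$, take $p_{r(j)}=a_j$ and $v=e_{r(j)}$. Then $\partial\eta_j=-1$ and $\eta_j(p)=1$. Half-ramps with earlier positions are not seen, and those with later positions have lower priority, as do the rulers. The probe produces $\phi(1-\eta_j)=\rho_j$.

For $j$ in stage $l$, take $p_{r(j)}=a_j+1$ and $v=-e_{r(j)}$. This probe sees only $\kappa_{l,r(j)}$. It produces $\phi(a_j+1-b_l-\kappa_{l,r(j)})=\eta_j$.

For a ruler, take $p_r=b_{l+1}$ and $v=e_r$. This probe sees only $\kappa_{l,r}$. It produces $\phi(\kappa_{l,r}+b_l-b_{l+1})=\kappa_{l+1,r}$.

*Step 2: signal features in layer $2$.* For $i<J$, the probe $(p_i,v_i)$ sees $\hat\sigma_i$ with derivative $1$. It sees no signal feature of larger index. Since $\hat\sigma_i(p_i)=0$, it produces $\hat\sigma_i$.

For the last feature, use $p=\beta e_D/\epsilon$ and $v=-\beta e_D$. This base point is interior by Lemma 2. The feature $\phi(\langle u_J,t\rangle-\alpha_J)$ has the highest priority in layer $1$. Its value at $p$ is $C$ and its derivative is $-1$. The probe produces

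$$\phi\big(C-\phi(\langle u_J,t\rangle-\alpha_J)\big)=C-\hat\sigma_J.$$

*Step 3: messages in layer $3$.* Apply the probe $(p_i,v_i)$ to layer $2$. It sees the $i$th signal feature and no later one. It sees $\rho_i$ with derivative $1$, and no other ramp. Also $\hat\sigma_i(p_i)=\rho_i(p_i)=0$.

The signal feature contributes $\hat\sigma_i$ to the sum in (2). This holds for $i=J$ too, because the two minus signs cancel. The probe thus produces $\hat\sigma_i+\rho_i$. This is a message from the $i$th unit of stage $-1$ to the group $\{i\}$, with $\gamma=0$ and $K=\alpha_i+1$.

*Step 4: messages in layer $k+4$, for $0\le k\le L$.* Layer $k+3$ contains the messages to stage $k$ and the ramps of stage $k+1$. Let $j$ be a unit in stage $k$, and let $G$ be its group. Let $H$ be a group in stage $k+1$ with $A_{mj}\ne0$ for some $m\in H$.

The coordinates $r(j)$ and $r(m)$, $m\in H$, are all distinct. We may therefore define a probe by

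$$v=e_{r(j)}+\sum_{m\in H}A_{mj}e_{r(m)},\qquad p_{r(j)}=a_j,\qquad p_{r(m)}=\begin{cases}a_m,&A_{mj}\ge0,\\a_m+1,&A_{mj}<0.\end{cases}$$

It starts in $Q_k$ and initially stays there. Among the ramps of stage $k$, only $\rho_j$ varies along it, with derivative $1$. By (3), the messages to $G$ have $\partial c_{i,G}=A_{ji}$, and the messages to other groups are not seen. Among the ramps of stage $k+1$, we have $\partial\rho_m=A_{mj}$ for $m\in H$, and the others are not seen.

At least one of these derivatives is nonzero, and all remaining features have lower priority. The probe produces

$$c_{j,H}=\phi\Big(\sum_{i:A_{ji}\ne0}A_{ji}\big(c_{i,G}-c_{i,G}(p)\big)+\sum_{m\in H}A_{mj}\big(\rho_m-\rho_m(p)\big)\Big).\tag{5}$$

We verify (3) for this feature. On $Q_{k+1}$, all ramps of $G$ equal one. At $p$ the same holds, except that $\rho_j(p)=0$. The first sum in (5) is therefore the constant $\sum_iA_{ji}^2\ge0$ on $Q_{k+1}$. Each term of the second sum is nonnegative, because $\rho_m(p)=0$ if $A_{mj}\ge0$ and $\rho_m(p)=1$ otherwise. Hence $\phi$ acts as the identity on $Q_{k+1}$. This gives (3), with a constant independent of $\epsilon$.

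To verify (4), note that the numbers $c_{i,G}(p)$ do not depend on $\epsilon$, by (3). The ramps take values in $[0,1]$. By (4) for the previous layer, the argument of $\phi$ in (5) differs from $\sum_iA_{ji}z_i$ by a bound independent of $\epsilon$. Since $\phi$ is $1$-Lipschitz, (4) holds for $c_{j,H}$. ∎

#### A.4.3 Error and width

*Proof of Theorem 2.* Layer $L+4$ contains the messages to the output unit. Put

$$\Psi=\sum_{i:A_{oi}\ne0}A_{oi}\,c_{i,\{o\}}.$$

By (4), $|\Psi-z_o|\le K'$ with $K'$ independent of $\epsilon$. By Lemma 3, the function $f(0)+\epsilon\Psi(x/\epsilon)$ is a uniform limit of sampled networks on $\mathcal X$. By Lemma 2, its distance from $f$ is at most $\delta+\epsilon K'$. Choosing first $\delta$ and then $\epsilon$ small makes this distance arbitrarily small.

It remains to bound the widths. Since $N\ge D\ge2$, we have $J\le5N/2$, $N+1\le3N/2$ and $d\ge D/3$. Each stage $k\ge1$ has at most

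$$\lceil(N+1)/d\rceil\le N/d+1\le4N/D$$

groups. Layers $1$ and $2$ have at most $2J+(N+1)+D\le8N$ features. Each later layer has at most $(5N/2)(4N/D)=10N^2/D$ messages, and at most $2(N+1)+D\le4N$ other features. As $N\le N^2/D$, all widths are at most $14N^2/D$. ∎

*Remark.* A sampled network depends continuously on its pairs. The pairs in Theorem 2 may therefore be chosen from any dense subset of $\mathcal X$.

### A.5 Optimality of the number of neurons

**Lemma 4.** *Let $N\ge4$ and $L\ge2$. Put $K=\lfloor N/2\rfloor-1$, $B=\lfloor L/2\rfloor$ and $M=K^2B$. There are $M$ points in $\mathcal X$ at which the value vectors of $\mathcal F_{L,N}$ contain a nonempty open subset of $\mathbb R^M$.*

*Proof.* Choose a segment in $\mathcal X$ and an affine function $y$ that maps it onto $[0,2KB]$. Consider the cells $[2i,2i+1]$ for $0\le i<KB$. Block $b\in\{0,\dots,B-1\}$ consists of the cells with $bK\le i<(b+1)K$.

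Take parameters $\theta_{ij}>0$ for all cells $i$ and $1\le j\le K$. Linear combinations of the $2K$ functions

$$\phi(y-k),\qquad 2bK-1\le k\le2(b+1)K-2,$$

vanish on earlier blocks. They take arbitrary values at the endpoints of the cells of block $b$, and these values determine them. Let $g_{b,j}$ be the combination that equals

$$\theta_{ij}\big(y-2i-(j-1)/K\big)$$

on each cell $i$ of block $b$.

On the segment, $f_\theta=\sum_{b,j}\phi(g_{b,j})$ is computed by a network in $\mathcal F_{L,N}$. Each block uses two layers, with $2K$ and $K$ neurons. Two further neurons per layer carry $y$ and the nonnegative running sum. If $L$ is odd, one more layer copies the sum.

For $1\le m\le K$, the value of $f_\theta$ at $y=2i+m/K$ is

$$\sum_{j\le m}\theta_{ij}\,\frac{m-j+1}{K}+\text{a continuous function of the parameters of earlier blocks}.$$

These $M$ values determine the $M$ parameters one after another. The map from parameters to values is continuous and injective, so its image is open by invariance of domain. ∎

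*Proof of Theorem 3.* The upper bound follows from Theorem 2 and $L+4\le3L$.

For the lower bound, suppose $\mathcal F_{L,N}\subseteq\overline{\mathcal S_n}$. The class $\mathcal S_n$ has finitely many architectures. Each is described by at most

$$P=(2D+1)n+1$$

real parameters, namely the pairs and the output layer. Allow the pairs to range over all of $\mathbb R^D$, subject to the denominators in (1) being nonzero. Evaluation at the points of Lemma 4 is then a semialgebraic map on a semialgebraic set.

Semialgebraic maps do not increase dimension, and a semialgebraic set has the same dimension as its closure [18, Section 2.8]. The value vectors of $\overline{\mathcal S_n}$ therefore lie in a semialgebraic set of dimension at most $P$. Lemma 4 gives $M\le P\le3Dn$. Finally, $K\ge N/5$ and $B\ge L/3$, so $M\ge N^2L/75$. ∎

### A.6 VC dimension and approximation rates

We use the following form of Warren's theorem [16]. If $k\ge P$, then $k$ real polynomials of degree at most $\Delta$ in $P$ variables realize at most $(8e\Delta k/P)^P$ sign vectors in $\{-,0,+\}^k$.

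**Lemma 5.** *The sets $\{\Phi>0\}$ with $\Phi\in\mathcal S_n$ have VC dimension $O(Dn^2)$, with an absolute constant.*

*Proof.* Let $P$ be as above, and suppose that $M\ge P$ test points are shattered. There are at most $2^n$ architectures. Fix one, with widths $N_1,\dots,N_L$.

Call the at most $2n$ points in its pairs *anchors*. The *pattern* of a point records which hidden neurons are positive there. Fix the patterns of all anchors, which can be done in at most $2^{2n^2}$ ways.

For each test point, consider every candidate pattern. Let $y$ be an anchor with its fixed pattern $\omega$, or a test point with a candidate pattern $\omega$. Set $H^0(y)=y$. For the neurons $j$ of layer $l$, define

$$U_j(y)=\big\langle H^{l-1}(q_j)-H^{l-1}(p_j),\,H^{l-1}(y)-H^{l-1}(p_j)\big\rangle,$$

$$V_j=\|H^{l-1}(q_j)-H^{l-1}(p_j)\|^2,\qquad H^l_j(y)=\omega_jU_j(y)\prod_{j'\ne j}V_{j'},$$

where the product runs over layer $l$. These are polynomials in the parameters. Layer $l$ multiplies the degree bound by at most $2N_l$, so all degrees are at most $\prod_l2N_l\le2^n$.

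Suppose the patterns are correct through layer $l$. By the scale invariance of (1), $H^l$ equals $\Phi^{(l)}$ multiplied by the positive number $\prod_jV_j$. Then $U_j(y)$ has the sign of the preactivation for each neuron $j$ in layer $l+1$. After the same clearing of denominators, the output is a polynomial of degree at most $2^n+1$.

The signs of these polynomials, over all candidate patterns, thus determine the true pattern of each test point layer by layer. They then determine the sign of its output. There are at most $M2^n(n+1)$ such polynomials, of degree at most $2^{n+1}$. Warren's bound gives

$$2^M\le2^{n+2n^2}\big(16e(n+1)4^nM/P\big)^P.$$

Taking logarithms and using $P\ge n$, we get $M/P\le\log_2(M/P)+O(n)$. Hence $M=O(Pn)=O(Dn^2)$. ∎

*Proof of Theorem 4.* We begin with the upper bounds. Theorem 1 of [9], with both integrability exponents infinite, states that

$$\inf_{g\in\mathcal F_{L,\,25D+31}}\|f-g\|_\infty\le C(s,D)\,\|f\|_{W^{s,\infty}}L^{-2s/D}.$$

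For $D\ge2$, Theorem 2 places these networks in the closure of sampled networks of width $O(D)$ and depth $L+4$. Taking $L$ proportional to $n$ gives $E_n=O(n^{-2s/D})$.

For $D=1$, linear interpolation on a uniform grid with $n$ intervals has error $O(n^{-\min\{s,2\}})$. The interpolant lies in $\mathcal S_n$ by Appendix A.1.

For the lower bounds we use the standard bump construction, as in [7]. Let $\psi$ be smooth, supported in $(0,1)^D$, and equal to one at the center. There is $c=c(s,D)>0$ such that, for every $m\ge1$ and every choice of signs, the function

$$c\,m^{-s}\sum_{k\in\{0,\dots,m-1\}^D}\pm\psi(mx-k)$$

lies in the unit ball of $W^{s,\infty}$. If $E_n<c\,m^{-s}$, then $\mathcal S_n$ shatters the $m^D$ centers. By Lemma 5, this is impossible once $m^D$ exceeds a constant multiple of $Dn^2$. Hence $E_n\gtrsim n^{-2s/D}$.

For $D=1$, Theorem 1 shows that members of $\mathcal S_n$ have at most $n+1$ affine pieces. They cannot alternate in sign at $n+3$ points, so the same construction gives $E_n\gtrsim n^{-s}$. Moreover, one of the pieces has length $h\ge1/(n+1)$. Every affine function differs from $x^2$ by at least $h^2/8$ somewhere on such an interval. A fixed multiple of $x^2$ lies in the unit ball, so $E_n\gtrsim n^{-2}$ as well. ∎
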